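\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}

\title{Dimension-Free Quasi-Monte Carlo for Combinatorial Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce \emph{antithetic localisation}, a way to couple any number $m$ of exact samples from a high-dimensional distribution with dependent coordinates. It applies whenever the covariance stays bounded under external fields, which covers spanning trees of any graph, determinantal point processes, matroid bases and high-temperature Ising models. A single coupling estimates the linear part of every integrand with variance $O(1/m^2)$, with no dependence on the dimension, and is within a factor $1+\varepsilon$ of independent sampling on the rest. Both terms are optimal in the worst case. We then show that \emph{every} subgaussian distribution has a coupling that beats the Monte Carlo rate on linear statistics, uniformly in the dimension. The variance is $O(m^{-4/3})$ in general and $O(\log^2 m/m^2)$ when the covariance is comparable to the subgaussian constant. The proof also gives a Wasserstein central limit theorem for isotropic subgaussian vectors with the optimal dependence on the dimension.
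\end{abstract}

\section{Introduction and related work}

Many estimators in machine learning average a function over random combinatorial objects. Random walks and spanning forests estimate graph kernels \citep{grf,pilavci}, determinantal point processes select diverse subsets, and spin configurations estimate expectations in graphical models. With $m$ independent samples, the variance decays as $1/m$.

For product distributions one can do better by correlating the samples while keeping the law of each one exact. Latin hypercube sampling \citep{mckay} removes the additive part of the integrand from the leading term of the variance \citep{stein}, and is never much worse than independent sampling \citep{owen}. This is effective even when the dimension $n$ far exceeds $m$. The construction treats each coordinate separately, so it relies on their independence.

\citet{qgrf} initiated the study of quasi-Monte Carlo (QMC) for kernels on combinatorial objects. Their \emph{antithetic termination} anticorrelates the random variables that decide when graph random walks stop. With termination probability $p$, up to $\lfloor1/p\rfloor$ walkers can be mutually antithetic, and the variance provably falls in suitable parameter regimes. Later work couples the directions of the walkers \citep{rrw} or optimises the coupling of a pair of lengths \citep{ot}. The latter paper asks for a general method that works across input domains with few samples, and notes the difficulty of anticorrelating many variables at once. These papers do not establish a faster rate in $m$.

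Other approaches have different limitations. Antithetic Markov chains have guarantees for monotone updates or quadratic potentials \citep{craiu,farell}. Arithmetic coding turns QMC points into exact samples of sequences \citep{quasimotto}, but stratifies mainly their first few symbols. Discrepancy methods such as the Gram--Schmidt walk \citep{bdgl,harshaw} and kernel thinning \citep{kt} reach variance about $R^2/m^2$ for linear statistics of vectors of norm $R$. For a spin configuration, or a spanning tree of a sparse graph, $R^2$ is of order $n$. That bound improves on $1/m$ only once $m$ exceeds the dimension.

This leaves a basic question: \textbf{can a high-dimensional random object with dependent coordinates be sampled at the QMC rate, with exact marginals and no dependence on its size?} We show that it can, for two broad classes of distributions. For example, in any weighted graph and for any $m$, we construct $m$ random spanning trees, each with exactly the right law, such that the number of trees containing any given edge has variance at most $6$. Any unit-norm linear combination of these counts obeys the same bound. We know of no earlier dimension-free guarantee of this kind for either class.

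One of our tools is a new central limit theorem. For a normalised sum of $k$ isotropic vectors in $\R^n$, general bounds on the Wasserstein distance to the Gaussian are of order $n/\sqrt k$ at best \citep{zhai,emz,bonis,fang}. The rate $\sqrt{n/k}$ is known under a Poincar\'e inequality \citep{cfp}, which excludes discrete laws. We prove the rate $\sqrt{n/k}\,\log k$ assuming only subgaussian tails.

We build on several existing ideas. Our sampler runs coupled copies of the stochastic localisation of \citet{eldan}; see \citet{alberts} for other joint localisation schemes. The ridge-regression form of our variance bound was found by \citet{harshaw} for random signings of bounded vectors. The subgaussian results rest on a decomposition from the solution of Talagrand's convexity problem \citep{hst}. We combine it with the martingale comparison of \citet{emz} and stepwise Gaussian replacement as in \citet{zhai}. A Gaussian coupling that controls all directions at once also appears, for conditionally centred log-concave summands, in \citet{harge}.

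\textbf{Sec.~\ref{sec:prelim}} defines the two classes of distributions. \textbf{Sec.~\ref{sec:alg}} gives the construction, states the results and sketches the arguments. \textbf{Sec.~\ref{sec:apps}} applies them to specific objects. Complete proofs are in App.~\ref{app}.

\section{Couplings and combinatorial distributions}\label{sec:prelim}

\subsection{Coupled estimators}

Let $\mu$ be a probability measure on $\R^n$ and let $X\sim\mu$. An \emph{$m$-coupling} of $\mu$ is a random tuple $(X_1,\dots,X_m)$ in which every $X_j$ has law $\mu$. For $f\in L^2(\mu)$, it gives the unbiased estimator
\[
\widehat f=\frac1m\sum_{j=1}^m f(X_j).
\]
Our couplings depend on $\mu$ but not on $f$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite order and $C$ for universal constants.

Typically $X$ is the indicator vector of a random set. It may also be any feature vector $x(\omega)$ of a discrete random object $\omega$. In that case we couple the $X_j$ and then draw the $\omega_j$ independently, conditioned on $x(\omega_j)=X_j$. By the law of total variance, Eqs.~\ref{eq:main} and \ref{eq:sub} below then hold for functions of $\omega$ as well.

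\subsection{Stable and subgaussian distributions}

For $t\geq0$ and $y\in\R^n$, define the tilted measure
\[
\mu_{t,y}(dx)\propto\exp\big(y^\top x-t|x|^2/2\big)\,\mu(dx),
\]
with mean $a(t,y)$ and covariance matrix $A(t,y)$.

\begin{definition}[Stable distributions]
A measure $\mu$ with bounded support is \emph{$\eta$-stable} if $A(t,y)\preceq\eta I$ for all $t\geq0$ and $y\in\R^n$.
\end{definition}

On $\{0,1\}^n$ the quadratic term can be absorbed into $y$. The condition then says that the covariance is bounded under all external fields, which is the semi-log-concavity of \citet{es}. Sec.~\ref{sec:apps} gives examples where $\eta$ does not grow with $n$.

The larger class consists of \emph{$\sigma$-subgaussian} measures, meaning that $\E e^{\theta^\top(X-\E X)}\leq e^{\sigma^2|\theta|^2/2}$ for all $\theta$. For such a measure, other than a point mass, let $\Sigma$ be its covariance. Let $\kappa\geq1$ be the ratio of $\sigma^2$ to the smallest non-zero eigenvalue of $\Sigma$.

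\subsection{Stochastic localisation}\label{sec:sl}

Let $\mu$ have bounded support, let $B$ be a standard Brownian motion in some filtration, and solve
\[
dY_t=a(t,Y_t)\,dt+dB_t,\qquad Y_0=0.
\]
We use two standard facts \citep{eldan,em}. First, $Y$ has the law of $(tX+B'_t)_{t\geq0}$, where $B'$ is a Brownian motion independent of $X\sim\mu$. In this representation $\mu_{t,Y_t}$ is the conditional law of $X$ given the path up to time $t$. Hence $X_\infty=\lim_tY_t/t$ has law $\mu$, and $\int g\,d\mu_{t,Y_t}\to g(X_\infty)$ almost surely for bounded measurable $g$. Second,
\begin{equation}\label{eq:sl}
d\int g\,d\mu_{t,Y_t}=\Cov_{\mu_{t,Y_t}}(x,g)^\top dB_t.
\end{equation}

\section{Antithetic localisation}\label{sec:alg}

Antithetic termination preserves the law of each walker because it preserves the law of the noise that drives it. We apply the same principle to $m$ localisation processes. Their driving noises may be correlated in any way, even depending on the current state, provided that each is a standard Brownian motion. By Eq.~\ref{eq:sl}, the mean of sample $j$ moves by $A_j\,dB_j$, where $A_j$ is its current covariance. We want these movements to cancel, although the matrices $A_j$ differ and need not commute.

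\begin{definition}[Antithetic localisation]\label{def:al}
Let $\mu$ be $\eta$-stable, let $0<\varepsilon\leq\frac13$ and put $\lambda=3\eta/\varepsilon$. Given a time $t$ and states $Y_1,\dots,Y_m\in\R^n$, set
\[
A_j=A(t,Y_j),\qquad H=\Big(\lambda I+\sum_lA_l\Big)^{-1}.
\]
Let $D_1,\dots,D_m$ be the symmetric matrices that solve the linear equations
\begin{equation}\label{eq:cal}
D_j-HA_jD_j-D_jA_jH+H\Big(\sum_lA_lD_lA_l\Big)H=I,\qquad j=1,\dots,m.
\end{equation}
Starting from $Y_j(0)=0$, with independent standard Brownian motions $W_1,\dots,W_m$, run
\begin{equation}\label{eq:sde}
dY_j=a(t,Y_j)\,dt+dB_j,\qquad dB_j=D_j^{1/2}dW_j-H\sum_lA_lD_l^{1/2}dW_l.
\end{equation}
The output is $X_j=\lim_{t\to\infty}Y_j(t)/t$.
\end{definition}

The second term of $dB_j$ pushes every sample against the total movement of the ensemble. Eq.~\ref{eq:cal} says that each $B_j$ still has identity covariance. Lemma~\ref{lem:cal} shows that its solution exists, is unique and is positive definite.

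\textbf{Computational cost}: the process has a simple discrete version with step $h$ and horizon $T$. At each step, draw independent $\xi_j\sim\N(0,I)$ and $X'_j\sim\mu_{t,Y_j}$, and update
\begin{equation}\label{eq:disc}
Y_j\leftarrow Y_j+hX'_j+\sqrt h\,\zeta_j,\qquad \zeta_j=D_j^{1/2}\xi_j-H\sum_lA_lD_l^{1/2}\xi_l.
\end{equation}
At time $T$, output independent draws $X_j\sim\mu_{T,Y_j}$. A step needs one sample and one covariance matrix from each of $m$ tilted measures, and polynomially many arithmetic operations.

\subsection{Theoretical results}

\begin{theorem}[Dimension-free QMC for stable distributions]\label{thm:main}
Let $\mu$ be $\eta$-stable. For every $m\geq1$ and $0<\varepsilon\leq\frac13$, antithetic localisation is an $m$-coupling of $\mu$. For every $f\in L^2(\mu)$ it satisfies
\begin{equation}\label{eq:main}
\Var\widehat f\leq(1+\varepsilon)\min_{\theta\in\R^n}\left\{\frac{\Var_\mu(f-\theta^\top x)}{m}+\frac{3\eta}{\varepsilon}\,\frac{|\theta|^2}{m^2}\right\}.
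\end{equation}
\end{theorem}

Taking $\theta=0$ shows that the coupling is never worse than independent sampling by more than a factor $1+\varepsilon$. In general it acts like the best ridge-regularised linear control variate for $f$, without having to learn the $n$ coefficients from $m$ evaluations. For linear statistics, the total error of the ensemble stays bounded as $m$ grows.

\begin{corollary}[Antithetic ensembles of any size]\label{cor:lin}
Take $\varepsilon=\frac13$ and let $S=\sum_j(X_j-\E X_j)$. Then $\Cov(S)\preceq12\eta I$, and for every unit vector $\theta$ and $r>0$,
\[
\mathbb P\big(|\theta^\top S|\geq r\sqrt\eta\big)\leq3e^{-r/7}.
\]
\end{corollary}

Discretising the process introduces no bias.

\begin{theorem}[An exact sampler]\label{thm:alg}
Let $\mu$ be an $\eta$-stable measure on $\{0,1\}^n$. For every $h>0$ and every multiple $T$ of $h$, Eq.~\ref{eq:disc} produces an $m$-coupling of $\mu$. For every $0<\delta<1$ there is a choice with $T/h\leq\mathrm{poly}(m,n,1/\delta)$ for which Eq.~\ref{eq:main} holds for all $f$, up to an additive error $\delta\|f\|_\infty^2$.
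\end{theorem}

Stability is a condition on all tilts of $\mu$. Our second main result assumes only tail bounds on the one-dimensional projections of $\mu$ itself.

\begin{theorem}[Every subgaussian distribution beats Monte Carlo]\label{thm:sub}
Let $\mu$ be $\sigma$-subgaussian. For every $m\geq2$ there is an $m$-coupling of $\mu$ such that, for every $f\in L^2(\mu)$,
\begin{equation}\label{eq:sub}
\Var\widehat f\leq\min_{\theta\in\R^n}\left\{\frac{4\Var_\mu(f-\theta^\top x)}{m}+C\sigma^2|\theta|^2\min\Big(\frac1{m^{4/3}},\frac{\kappa^2\log^2m}{m^2}\Big)\right\}.
\end{equation}
\end{theorem}

We deduce this from a Gaussian approximation of independent sums.

\begin{theorem}[A dimension-free central limit theorem]\label{thm:clt}
Let $S_k$ be the centred sum of $k$ independent samples from a $\sigma$-subgaussian measure. It can be coupled with $Z\sim\N(0,k\Sigma)$ so that
\[
\E(S_k-Z)(S_k-Z)^\top\preceq C\sigma^2\min\big(k^{2/3},\kappa^2\log^2(k+1)\big)I.
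\]
In particular, the quadratic Wasserstein distance between $S_k/\sqrt k$ and $\N(0,\Sigma)$ is at most $C\sigma\kappa\sqrt{n/k}\,\log(k+1)$.
\end{theorem}

For bounded $\sigma$ and $\kappa$ this is optimal up to the logarithm, since sums of uniform samples from $\{\pm1\}^n$ lie on a lattice. Finally, neither term of Eq.~\ref{eq:main} can be improved in general, and bounded covariance alone gives no dimension-free gain.

\begin{proposition}[Limits of any coupling]\label{prop:low}
The following hold for every $m$-coupling.
\begin{enumerate}
\item[(i)] Let $\mu$ be uniform on $\{\mathbf 0,\mathbf 1\}\subset\R^n$, which is $\eta$-stable with $\eta=n/4$. If $m$ is odd, some $f=\theta^\top x$ with $|\theta|=1$ has $\Var\widehat f\geq\eta/m^2$.
\item[(ii)] Let $\mu$ be uniform on $\{\pm1\}^n$ with $n\geq2$. Some $f=x_ax_b$ with $a\neq b$ has $\Var\widehat f\geq\frac{n-m}{n-1}\cdot\frac1m$.
\item[(iii)] Let $\mu$ be uniform on $\{\sqrt n\,e_1,\dots,\sqrt n\,e_n\}$, so that its covariance is at most $I$. Some $f=x_a$ has $\Var\widehat f\geq(1-\frac mn)\frac1m$.
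\end{enumerate}
\end{proposition}

\subsubsection{Proof sketch}

For Theorem~\ref{thm:main}, fit a ridge regression of $f$ on $x$ at each time, pooled over the $m$ current tilted measures. The correction in Eq.~\ref{eq:sde} cancels exactly the fitted part of the noise in the estimator. What remains is the noise in the regression residuals. Localisation reduces the variance of each residual at the rate at which it moves its mean. So every unit of variance that enters the estimator is paid for, up to a factor $1+\varepsilon$, by a fall in the expected ridge loss. The initial ridge loss bounds the total.

For Theorem~\ref{thm:sub}, split the samples into two halves, each i.i.d. Couple the sum of one half to a Gaussian $Z$ and the sum of the other to $-Z$. To obtain the Gaussian approximation, use \citet{hst} to add to each sample a strongly log-concave noise that makes it exactly Gaussian. Conditionally on the samples, the sum of these noises is close to a fixed Gaussian. Hence a Gaussian of large enough variance absorbs a block of samples at constant cost. Each block increases its variance, so the blocks can grow geometrically.

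\section{Applications}\label{sec:apps}

\subsection{Spanning trees, forests and determinantal point processes}

A determinantal process with symmetric kernel $0\preceq K\preceq I$ has $\Var(x_a)=K_{aa}(1-K_{aa})$ and $\Cov(x_a,x_b)=-K_{ab}^2$. Since $K^2\preceq K$, each row of the covariance has absolute sum at most $2K_{aa}(1-K_{aa})\leq\frac12$. Tilts of such a process are of the same type, so it is $\frac12$-stable. Their samples and covariances can be computed by linear algebra, so the sampler of Theorem~\ref{thm:alg} uses polynomially many arithmetic operations.

Weighted random spanning trees are determinantal \citep{bp}. In a graph with $n$ edges, Corollary~\ref{cor:lin} therefore gives $m$ exact samples whose vector of edge counts has covariance at most $6I$. With probability at least $1-\delta$, every count is within $5\log(3n/\delta)$ of its mean, whatever the value of $m$.

This includes forest estimators of the regularised Laplacian kernel $\mathbf K=(I+\tau L)^{-1}$ of a graph with weights $w_{uv}$. Multiply the weights by $\tau$ and join each node to a new root with unit weight. By Kirchhoff's formula, the root edge at $u$ appears with probability $\mathbf K_{uu}$, and the edge $uv$ with probability $\tau w_{uv}(\mathbf K_{uu}+\mathbf K_{vv}-2\mathbf K_{uv})$. All these quantities are estimated with variance at most $6/m^2$, for every graph and every $\tau$.

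\subsection{Matroid bases and Ising models}

The generating polynomial of the bases of a matroid is log-concave on the positive orthant \citep{aogv}. Under any external field, the Hessian of its logarithm at $\mathbf 1$ equals $\Cov(X)-\operatorname{diag}(\E X)$. Hence the uniform measure on bases is $1$-stable.

Consider next $\mu(x)\propto\exp(\frac12x^\top Jx+y^\top x)$ on $\{\pm1\}^n$, with $J\succeq0$ and $\|J\|<1$. \citet{ekz} prove that $(1-\|J\|)\Var g\leq\sum_a\E\Var(g\mid x_b,\,b\neq a)$ for all $g$ and $y$. Taking $g$ linear shows that $\mu$ is $(1-\|J\|)^{-1}$-stable.

\subsection{Independent sets}

Fix a degree bound $\Delta$ and a fugacity $z>0$ below the tree uniqueness threshold. The hard-core model need not be stable with bounded $\eta$, because a tilt can raise the fugacity. However, it satisfies approximate tensorisation of entropy with a constant depending only on $\Delta$ and $z$ \citep{clv}. Herbst's argument then gives $\sigma=O_{\Delta,z}(1)$.

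To bound $\kappa$, choose an independent set of vertices that carries at least a fraction $1/(\Delta+1)$ of $|\theta|^2$, and condition on all other coordinates. This gives $\Var(\theta^\top X)\geq z(1+z)^{-\Delta-2}|\theta|^2/(\Delta+1)$. Theorem~\ref{thm:sub} thus yields variance $O_{\Delta,z}(\log^2m/m^2)$ for all unit linear statistics.

\subsection{Graph random features}

A graph random feature $\phi(i)$ for $(I-U)^{-2}$ averages the load vectors of $m$ walks from node $i$ \citep{grf,qgrf}. Suppose that $|U_{uv}|\deg(u)/(1-p)\leq r<1$ on every edge. Each load vector then has norm at most $R=1/(1-r)$, so its law is $R^2$-stable. Use independent antithetic ensembles for $\phi(i)$ and $\phi(j)$. Conditioning on one of them and applying Corollary~\ref{cor:lin} twice gives $\Var(\phi(i)^\top\phi(j))\leq24R^4/m^2$. In this bounded setting, the discrepancy methods cited above give comparable rates.

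\section{Conclusion}

Many high-dimensional combinatorial distributions admit antithetic ensembles of every size. For stable distributions, antithetic localisation attains the optimal variance $O(1/m^2)$ on linear statistics with a constant independent of the dimension, and loses at most a factor $1+\varepsilon$ on any other statistic. A dimension-free improvement in the rate exists for every subgaussian distribution.

\section{Broader impacts and limitations}

This work is \textbf{theoretical} and reports no experiments. The sampler is \textbf{not cheap}: it needs covariances of tilted measures, which cost at least as much as the mean of $X$. It is therefore suited to cases where evaluating $f$ dominates the cost, or where a small ensemble is stored and reused.

Theorem~\ref{thm:sub} is an \textbf{existence result}, and we give no efficient sampler for it. We also do not know the \textbf{optimal rate} when $\kappa$ is unbounded. A Bernoulli variable with mean $1/(2m)$ has $\sigma^2=O(1/\log m)$ and forces variance at least $1/(4m^2)$. So the worst-case rate lies between $\sigma^2\log m/m^2$ and $\sigma^2m^{-4/3}$, up to constants.

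\appendix
\section{Appendix: dimension-free quasi-Monte Carlo}\label{app}

\subsection{On the existence of the coupling}

\begin{lemma}\label{lem:cal}
Let $0\preceq A_j\preceq\eta I$ for all $j$, and let $\lambda=3\eta/\varepsilon$ with $0<\varepsilon\leq\frac13$. Then Eq.~\ref{eq:cal} has a unique symmetric solution, and $\|D_j-I\|\leq\varepsilon$ for all $j$.
\end{lemma}

\begin{proof}
Give tuples of symmetric matrices the norm $\|D\|=\max_j\|D_j\|$. Eq.~\ref{eq:cal} reads $D-\mathcal T(D)=(I,\dots,I)$, where
\[
\mathcal T(D)_j=HA_jD_j+D_jA_jH-H\Big(\sum_lA_lD_lA_l\Big)H.
\]
We have $\|HA_j\|\leq\eta/\lambda$. Writing $\bar A=\sum_lA_l$, we also have
\[
\pm\sum_lA_lD_lA_l\preceq\|D\|\sum_lA_l^2\preceq\eta\|D\|\bar A,
\qquad
\|H\bar AH\|\leq\sup_{s\geq0}\frac{s}{(\lambda+s)^2}=\frac1{4\lambda}.
\]
So $\mathcal T$ has norm at most $q=9\eta/(4\lambda)=3\varepsilon/4\leq\frac14$, whatever the value of $m$. The unique solution is the Neumann series $D=\sum_{r\geq0}\mathcal T^r(I,\dots,I)$, and $\|D_j-I\|\leq q/(1-q)\leq\varepsilon$.
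\end{proof}

The matrices $H$ and $D_j^{1/2}$ are smooth functions of $(A_1,\dots,A_m)$ on a neighbourhood of the compact convex set in the lemma. The derivatives of $a(t,y)$ and $A(t,y)$ in $y$ are second and third cumulants, which are uniformly bounded because $\mu$ has bounded support. Thus Eq.~\ref{eq:sde} has bounded Lipschitz coefficients and a unique strong solution.

Let $(\F_t)$ be the filtration generated by all the $W_j$. The quadratic variation of the martingale $B_j$ has derivative equal to the left side of Eq.~\ref{eq:cal}. By L\'evy's characterisation, each $B_j$ is a standard Brownian motion in this filtration. Sec.~\ref{sec:sl} therefore applies to each $Y_j$, and in particular $X_j\sim\mu$.

\subsection{On the variance of antithetic localisation (proof of Theorem~\ref{thm:main})}\label{app:main}

Since the marginals are fixed, $\Var\widehat f$ is continuous in $f\in L^2(\mu)$. So is the bound for each fixed $\theta$. We may therefore assume that $f$ is bounded. Write $\mu_j=\mu_{t,Y_j(t)}$ and define
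\[
M_t=\sum_j\int f\,d\mu_j,\qquad c_j=\Cov_{\mu_j}(x,f),\qquad \theta_t=H\sum_jc_j.
\]
Then $M$ is a bounded martingale with constant initial value and limit $m\widehat f$. By Eqs.~\ref{eq:sl} and \ref{eq:sde},
\begin{equation}\label{eq:cancel}
dM_t=\sum_jc_j^\top dB_j=\sum_j(c_j-A_j\theta_t)^\top D_j^{1/2}dW_j.
\end{equation}
Put $\rho_t(\theta)=\sum_j|c_j-A_j\theta|^2$. The $W_j$ are independent and $D_j\preceq(1+\varepsilon)I$, so
\begin{equation}\label{eq:qv}
d\langle M\rangle_t\leq(1+\varepsilon)\rho_t(\theta_t)\,dt.
\end{equation}

Now consider the ridge loss
\[
Q_t(\theta)=\sum_j\Var_{\mu_j}(f-\theta^\top x)+\lambda|\theta|^2
=\sum_j\Var_{\mu_j}f-2\theta^\top\sum_jc_j+\theta^\top H^{-1}\theta.
\]
Its minimiser is $\theta_t$. Let $R_t=Q_t(\theta_t)\geq0$.

For bounded $g$, apply Eq.~\ref{eq:sl} to $g$ and $g^2$. It shows that $\Var_{\mu_j}g+\int_0^t|\Cov_{\mu_j}(x,g)|^2dr$ is an $(\F_t)$-martingale. For $g=f-\theta^\top x$, the covariance here is $c_j-A_j\theta$. Hence
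\[
Q_t(\theta)+\int_0^t\rho_r(\theta)\,dr
\]
is a martingale for each fixed $\theta$. It is a quadratic polynomial in $\theta$, so its coefficients are martingales. We may therefore substitute the bounded $\F_s$-measurable vector $\theta_s$ when conditioning on $\F_s$. For $s\leq t$, this gives
\[
\E[R_t\mid\F_s]\leq\E[Q_t(\theta_s)\mid\F_s]=R_s-\E\Big[\int_s^t\rho_r(\theta_s)\,dr\;\Big|\;\F_s\Big].
\]
Sum this inequality over a partition of $[s,t]$ and let the mesh tend to zero. All the processes involved are bounded and continuous, so dominated convergence replaces the integrand by $\rho_r(\theta_r)$. Using $R_t\geq0$ and Eq.~\ref{eq:qv}, and letting $t\to\infty$, we obtain
\begin{equation}\label{eq:bmo}
\E\big[\langle M\rangle_\infty-\langle M\rangle_s\mid\F_s\big]\leq(1+\varepsilon)R_s.
\end{equation}
At $s=0$ the left side is $m^2\Var\widehat f$, and $R_0=\min_\theta\{m\Var_\mu(f-\theta^\top x)+\lambda|\theta|^2\}$. This is Eq.~\ref{eq:main}. \qed

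\subsection{Exponential tails (proof of Corollary~\ref{cor:lin})}

Take $f=\theta^\top x$ with $|\theta|=1$, and $\varepsilon=\frac13$. Then $R_s\leq Q_s(\theta)=9\eta$ at all times. So the right side of Eq.~\ref{eq:bmo} is at most $v=12\eta$, and $s=0$ gives the covariance bound.

Let $q_t=d\langle M\rangle_t/dt$. Applying Eq.~\ref{eq:bmo} to the integrals over $t_k,\dots,t_1$ in turn,
\[
\E\langle M\rangle_\infty^k=k!\,\E\int_{0<t_1<\dots<t_k}q_{t_1}\cdots q_{t_k}\,dt_1\cdots dt_k\leq k!\,v^k.
\]
Hence $\E\exp(\langle M\rangle_\infty/(2v))\leq2$. Note that $\theta^\top S=M_\infty-M_0$. For $\alpha=\pm1/(2\sqrt v)$, Cauchy--Schwarz and the exponential supermartingale give
\[
\E e^{\alpha\theta^\top S}\leq\Big(\E e^{2\alpha\theta^\top S-2\alpha^2\langle M\rangle_\infty}\Big)^{1/2}\Big(\E e^{2\alpha^2\langle M\rangle_\infty}\Big)^{1/2}\leq\sqrt2.
\]
Markov's inequality finishes the proof, since $2\sqrt2<3$ and $2\sqrt{12}<7$. \qed

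\subsection{On the discrete sampler (proof of Theorem~\ref{thm:alg})}

\textbf{Marginals.} Condition on the history up to time $t$. By Eq.~\ref{eq:cal}, $\zeta_j$ is a standard Gaussian, independent of $X'_j\sim\mu_j$. By Bayes' rule, the updated measure $\mu_j^+$ is the conditional law of $X'_j$ given $hX'_j+\sqrt h\,\zeta_j$. Therefore $\E\mu_j^+=\mu_j$, and the output has law $\mu$. The same description shows that $Y_j$ has the law of $tX+B'_t$ observed at multiples of $h$.

\textbf{One step.} Assume $\|f\|_\infty\leq1$ and $h\leq1/n$. We may assume that $\mu$ is not a point mass. Some tilt then makes a coordinate unbiased, so $\eta\geq\frac14$ and $\lambda\geq1$. We keep the notation of App.~\ref{app:main}, and expectations remain conditional on the history.

The measure $\mu_j^+$ is proportional to $e^\varphi\mu_j$, where
\[
\varphi(x)=\sqrt h\,\zeta_j^\top x+hX_j'^\top x-h|x|^2/2,\qquad\|\varphi\|_\infty\leq\sqrt{hn}\,|\zeta_j|+2hn.
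\]
Consider the mean of a function $g$ under the probability measure proportional to $e^{s\varphi}\mu_j$. Its derivative at $s=0$ is $\Cov_{\mu_j}(\varphi,g)$. Its second derivative is a third cumulant, bounded by $2\|g\|_\infty\|\varphi\|_\infty^2$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
\Delta_j(g):=\int g\,d\mu_j^+-\int g\,d\mu_j=\sqrt h\,\Cov_{\mu_j}(x,g)^\top\zeta_j+e_j(g),
\end{equation}
where $\|e_j(g)\|_{L^2}\leq Chn^2\|g\|_\infty$.

Since $\lambda|\theta_t|^2\leq R_t\leq Q_t(0)\leq m$, the function $g_t=f-\theta_t^\top x$ is bounded by $1+\sqrt{mn}$. Apply Eq.~\ref{eq:taylor} to $f$, with the cancellation of Eq.~\ref{eq:cancel}, and then to $g_t$. For a fixed polynomial $P=P(m,n)$ we obtain
\begin{gather*}
\E(M_{t+h}-M_t)^2\leq(1+\varepsilon)h\rho_t(\theta_t)+Ph^{3/2},\\
R_t-\E R_{t+h}\geq Q_t(\theta_t)-\E Q_{t+h}(\theta_t)=\sum_j\E\Delta_j(g_t)^2\geq h\rho_t(\theta_t)-Ph^{3/2}.
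\end{gather*}
The equality is the law of total variance. Summing over the $T/h$ steps gives
\[
\Var M_T\leq(1+\varepsilon)R_0+3PT\sqrt h.
\]

\textbf{The final draw.} This adds $\sum_j\E\Var_{\mu_j}f$, evaluated at time $T$, to the variance of $m\widehat f$. Thresholding the coordinates of $X+B'_T/T$ at $\frac12$ recovers $X$ except with probability at most $ne^{-T/8}$. So the added variance is at most $4mne^{-T/8}$. It suffices to take an integer $T\geq8\log(8mn/\delta)$ and an integer $1/h\geq n+(6PT/\delta)^2$. \qed

\subsection{Beyond stable distributions (proofs of Theorems~\ref{thm:clt} and \ref{thm:sub})}

Let $G$ denote a standard Gaussian vector. Write $X\cx G$ if $\E\psi(X)\leq\E\psi(G)$ for all convex $\psi$. We use three known results.
\begin{enumerate}
\item[(a)] There is a universal $0<c\leq1$ such that $cX\cx G$ for every centred $1$-subgaussian vector $X$ (\citealp{vh}; see \citealp[Theorem 2.2]{hst}).
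\item[(b)] Let $X$ be finitely supported, with $X\cx(1-\delta)G$ for some $0<\delta<1$. Then $X$ and $G$ can be coupled so that $\E[G\mid X]=X$ and each conditional law of $G$ given $X$ has a log-concave density with respect to the standard Gaussian measure \citep[Proposition 3.3]{hst}.
\item[(c)] A probability measure with a log-concave density with respect to the standard Gaussian measure is the image of that measure under a $1$-Lipschitz map \citep{caf}.
\end{enumerate}

Write $V\approx_rV'$ if the laws of $V$ and $V'$ have a coupling with $\E(V-V')(V-V')^\top\preceq r^2I$. By gluing couplings and applying Minkowski's inequality in each direction, $V\approx_rV'\approx_sV''$ implies $V\approx_{r+s}V''$. The relation is preserved by adding the same independent vector to both sides. Below, $Z_\Lambda$ denotes an $\N(0,\Lambda)$ vector independent of any other summand.

\begin{lemma}[Absorbing a block]\label{lem:block}
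Let $X\cx G$ have covariance $\Sigma$, and let $S_l$ be a sum of $l$ independent copies of $X$. If $\Lambda\succeq2lI$, then $Z_\Lambda+S_l\approx_1Z_{\Lambda+l\Sigma}$.
\end{lemma}

\begin{proof}
Convex domination gives $\E X=0$ and $\Sigma\preceq I$. Suppose first that $X$ satisfies the hypotheses of (b).

\textbf{Completing each sample to a Gaussian.} By (b) and (c), for each $x$ in the support of $X$ there is a $1$-Lipschitz map $\Psi_x$ that sends the standard Gaussian measure to the conditional law of $G-x$ given $X=x$. This law is centred.

Take independent copies $X_1,\dots,X_l$ and independent standard Brownian motions $B_0,\dots,B_l$. Work in the filtration generated by the Brownian motions with all $X_j$ known at time $0$. The vectors $G_j=X_j+\Psi_{X_j}(B_j(1))$ are independent standard Gaussians. By It\^o's formula,
\[
G_j-X_j=\int_0^1\Gamma_j(t)\,dB_j(t),\qquad \Gamma_j(t)=\E\big[\nabla\Psi_{X_j}(B_j(1))\mid X_j,B_j(t)\big],
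\]
and $\|\Gamma_j(t)\|\leq1$. Put $V_j(t)=I-\Gamma_j(t)\Gamma_j(t)^\top$. These matrices are i.i.d.\ across $j$. Since $\E[G_j\mid X_j]=X_j$, the covariance of $G_j-X_j$ is $I-\Sigma$. Thus
\begin{equation}\label{eq:deficit}
0\preceq V_j(t)\preceq I,\qquad\int_0^1\E V_j(t)\,dt=\Sigma.
\end{equation}
Define the martingale
\[
U_t=(\Lambda+l\Sigma-lI)^{1/2}B_0(t)+\sum_{j=1}^l\int_0^t\Gamma_j\,dB_j.
\]
Then $U_1+S_l=(\Lambda+l\Sigma-lI)^{1/2}B_0(1)+\sum_jG_j$ has exactly the law $\N(0,\Lambda+l\Sigma)$. It remains to approximate $U_1$ by an $\N(0,\Lambda)$ vector that is independent of the $X_j$.

\textbf{Making the covariance deterministic.} The quadratic variation of $U$ has derivative
\[
P_t=\Lambda+l\Sigma-\sum_jV_j(t)\succeq lI.
\]
Let $\bar P_t=\E P_t\succeq lI$. By Eq.~\ref{eq:deficit}, $\int_0^1\bar P_t\,dt=\Lambda$. Set
\[
F_t=\bar P_t^{-1/2}P_t\bar P_t^{-1/2},\qquad O_t=\bar P_t^{1/2}F_t^{-1/2}\bar P_t^{-1/2},\qquad Z=\int_0^1O_t\,dU_t.
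\]
Then $O_tP_tO_t^\top=\bar P_t$ is deterministic. By L\'evy's characterisation, $Z$ has law $\N(0,\Lambda)$ and is independent of everything known at time $0$, including $S_l$.

The error $U_1-Z$ is the integral of $I-O_t$ against $U$. Using $(\sqrt s-1)^2\leq(s-1)^2$ for $s\geq0$,
\begin{align*}
(I-O_t)P_t(I-O_t)^\top&=\bar P_t^{1/2}(F_t^{1/2}-I)^2\bar P_t^{1/2}
\preceq\bar P_t^{1/2}(F_t-I)^2\bar P_t^{1/2}\\
&=(P_t-\bar P_t)\bar P_t^{-1}(P_t-\bar P_t)\preceq\frac1l(P_t-\bar P_t)^2.
\end{align*}
By independence and Eq.~\ref{eq:deficit},
\[
\E(P_t-\bar P_t)^2=l\,\E\big(V_1(t)-\E V_1(t)\big)^2\preceq l\,\E V_1(t)^2\preceq l\,\E V_1(t).
\]
It\^o's isometry now gives $\E(U_1-Z)(U_1-Z)^\top\preceq\Sigma\preceq I$. So $(Z+S_l,U_1+S_l)$ is the required coupling.

\textbf{General $X$.} Take finite $\sigma$-fields $\mathcal G_r$ increasing to $\sigma(X)$, and put $X^{(r)}=(1-1/r)\E[X\mid\mathcal G_r]$ for $r\geq2$. By Jensen's inequality these vectors satisfy the hypotheses of (b). They converge to $X$ in $L^2$. Both marginals of the couplings just constructed therefore converge weakly to the desired laws, so a subsequence of the couplings converges weakly. The second moment bound in each direction passes to the limit by lower semicontinuity.
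\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Centre $X$, restrict to the range of its covariance, and multiply it by $c/\sigma$. By (a) we may then assume $X\cx G$ and $\nu I\preceq\Sigma\preceq I$, where $\nu=c^2/\kappa$.

Fix an integer $L\geq1$ and put $\Lambda_i=2LI+i\Sigma$. Lemma~\ref{lem:block} gives
\[
Z_{\Lambda_i}+S_{k-i}\approx_1Z_{\Lambda_{i+l}}+S_{k-i-l}\qquad\text{whenever }1\leq l\leq\min(L+i\nu/2,\;k-i).
\]
Also $S_k\approx_{\sqrt{2L}}Z_{\Lambda_0}+S_k$ and $Z_{\Lambda_k}\approx_{\sqrt{2L}}Z_{k\Sigma}$. So if $b$ such blocks lead from $i=0$ to $i=k$, then
\[
S_k\approx_{2\sqrt{2L}+b}Z_{k\Sigma}.
\]

First choose $L=\lceil k^{2/3}\rceil$ and blocks of length $L$, with the last one possibly shorter. Then $b\leq\lceil k^{1/3}\rceil$, and the error is at most $Ck^{1/3}$.

Alternatively choose $L=2$ and lengths $l=2+\lfloor i\nu/2\rfloor\geq1+i\nu/2$, again shortening the last block. Each full block multiplies $1+i\nu/2$ by at least $1+\nu/2$. Since $\log(1+\nu/2)\geq\nu/3$, we get $b\leq1+3\log(k+1)/\nu$. The error is then at most $C\kappa\log(k+1)$.

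Take the better choice and undo the scaling. The Wasserstein bound follows by taking the trace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $k=\lfloor m/2\rfloor$. By Theorem~\ref{thm:clt} and gluing, there is a joint law of $k$ i.i.d.\ samples and $Z\sim\N(0,k\Sigma)$ under which $\E(S_k-Z)(S_k-Z)^\top\preceq r^2I$, where $r=C\sigma\min(m^{1/3},\kappa\log m)$.

Draw $Z$. Draw one block of $k$ samples from the conditional law at $Z$, and a second block from the conditional law at $-Z$. Since $-Z$ has the same law as $Z$, each block is i.i.d.\ with law $\mu$. If $m$ is odd, add one independent sample.

The centred sums $S,S'$ of the blocks satisfy $S+S'=(S-Z)+(S'+Z)$. Hence $\sum_j\theta^\top X_j$ has variance at most $(4r^2+\sigma^2)|\theta|^2$. For any $g\in L^2(\mu)$, the sum of $g$ over each block has variance $k\Var_\mu g$. So $\sum_jg(X_j)$ has variance at most $2m\Var_\mu g$. Take $g=f-\theta^\top x$ and use $\Var(V+V')\leq2\Var V+2\Var V'$ to obtain Eq.~\ref{eq:sub}.
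\end{proof}

\subsection{On the limits of coupling (proof of Proposition~\ref{prop:low})}

(i) Take $\theta=\mathbf 1/\sqrt n$. Then $m\widehat f/\sqrt n$ is an integer with mean $m/2$. For odd $m$ its variance is at least $\frac14$.

(ii) The matrix $M=\frac1m\sum_jX_jX_j^\top$ has unit diagonal and rank at most $m$. Its squared Frobenius norm is therefore at least $(\operatorname{tr}M)^2/m=n^2/m$. Its $n(n-1)$ off-diagonal entries are the centred estimators of the functions $x_ax_b$, and their variances sum to at least $n^2/m-n$.

(iii) All inner products between samples are non-negative, so $|\sum_jX_j|^2\geq nm$. Also $|\E\sum_jX_j|^2=m^2$. The variances of the $n$ coordinates of $\sum_jX_j$ thus sum to at least $nm-m^2$. \qed

\end{document}
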